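\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Ar}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
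\newcommand{\ms}{\mathsf{m}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\kb}{\boldsymbol{k}}
\newcommand{\lb}{\boldsymbol{l}}
\newcommand{\nb}{\boldsymbol{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Up}{\Upsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal controls need not exist for stochastic third-grade and Navier--Stokes fluids with symmetric additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the velocity tracking problem for the stochastic third-grade, second-grade and Navier--Stokes equations on the two-dimensional torus. The existence of an optimal control is often obtained by assuming that the admissible controls form a compact set of random processes. We prove that compactness of the set of control \emph{values} cannot replace this assumption. The fluid starts from rest and is driven by any nonzero additive noise which is smooth in space and invariant under a half-period translation. For every viscosity, time horizon and positive weight of the control, there are a compact convex set $K$ of smooth forces and a smooth deterministic target for which the quadratic tracking cost has no minimizer among the $K$-valued controls adapted to the Brownian filtration. The set $K$ is specially constructed and is not a ball. The proof shows that optimality would produce an adapted approximate solution of a discrete Tsirelson equation. We also show that the exponential $\Hb^3$-integrability stated by Kinra and Cipriano fails for a noise with a single mode. For smooth data and bounded smooth controls, we replace it by a pathwise estimate which gives the first-order optimality condition.
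\end{abstract}

\noindent{\bf Keywords:} Stochastic third-grade fluids; stochastic Navier--Stokes equations; optimal control; non-existence; Tsirelson's equation.

\noindent{\bf Mathematics Subject Classification:} 35R60, 49J55, 76A05, 76D55, 93E20.

\section{Introduction}

A basic task in flow control is to keep the velocity of a fluid close to a prescribed profile at a moderate cost. If the fluid is randomly forced, the controller may use the past of the noise, but not its future. Before optimality conditions can be used, one has to know whether a best strategy of this kind exists. We show that it may not, even when the data are smooth and the constraints are compact and convex.

We consider fluids of differential type with the Cauchy stress tensor
\[
\mathbb S=-\Pi\,\mathrm I+\nu\Ar_1+\alpha_1\Ar_2+\alpha_2\Ar_1^2+\beta|\Ar_1|^2\Ar_1,
\]
where $\Ar_1=\Ar=\nabla v+\nabla v^T$ and $\Ar_2$ are the first two Rivlin--Ericksen tensors of the velocity $v$ (see \cite{FR}). Put $\Up=\mathrm I-\alpha_1\Delta$. On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, the equations of motion with a control force $f$ and a Wiener process $W$ are
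\begin{equation}\label{state}
\left\{\begin{aligned}
\mathrm d\Up v&=\Big\{\nu\Delta v-(v\cdot\nabla)\Up v-\sum_{j=1}^2(\Up v)^j\nabla v^j+(\alpha_1+\alpha_2)\diver\Ar^2+\beta\diver(|\Ar|^2\Ar)-\nabla\Pi+f\Big\}\dd t+\mathrm dW,\\
\diver v&=0,\qquad v(0)=v_0 .
\end{aligned}\right.
\end{equation}
We assume throughout that $\nu>0$ and that one of the following holds:
\begin{equation}\label{cases}
\alpha_1>0,\ \beta>0\ \text{ (third grade)};\qquad \alpha_1>0,\ \beta=0\ \text{ (second grade)};\qquad \alpha_1=\beta=0\ \text{ (Navier--Stokes)}.
\end{equation}
Given $T>0$, $\lambda>0$ and a target $v_d$, the velocity tracking problem is to minimize
\begin{equation}\label{cost}
\J(f)=\frac12\,\E\int_0^T\|v(t)-v_d(t)\|_{L^2}^2\dd t+\frac\lambda2\,\E\int_0^T\|f(t)\|_{L^2}^2\dd t .
\end{equation}
The standard admissible set of control theory is the set $\Fc_K$ of all adapted controls with values in a compact convex set $K$. Without noise, the direct method gives a minimizer. With noise, a minimizing sequence may oscillate in $\omega$, and weak convergence does not pass through the nonlinear terms.

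Our aim is to prove that this loss of compactness really occurs (Theorem \ref{main}). Let $\tau$ be the translation by half a period, and suppose that $v_0=0$ and that the noise and the target are $\tau$-invariant. Then $f$ and $\tau f$ have the same cost. The proof has three steps.
\begin{itemize}
\item[i)] A suitable target makes it optimal to break this symmetry during a short window of time. The controller then has to choose a sign.
\item[ii)] We add a much weaker actuator, whose use pays off during a much earlier window. The convective term rewards agreement between the signs chosen in the two windows. The shape of $K$ twists this agreement by a sign $\xi$ determined by the noise.
\item[iii)] By iteration, the signs $X_n$ chosen by an optimal control in windows accumulating at $t=0$ satisfy $X_{n+1}=\xi_nX_n$ up to small summable errors. No adapted sequence can do so.
\end{itemize}

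We briefly describe earlier work. The two-dimensional theory of \eqref{state} without noise is developed in \cite{Bu,BI,CO}, and stochastic third-grade fluids are treated in \cite{CDG}. Optimality systems for stochastic fluids are derived in \cite{CC18,CC25,TC}; in \cite{TC} the cost is evaluated up to a stopping time. The existence problem has been approached in several ways. One can restrict attention to compact families of feedback laws \cite{CP,Li}, or enlarge the probability space or the class of controls \cite{CG,Sr}. For suitably non-degenerate noise one can solve the Hamilton--Jacobi--Bellman equation \cite{DD}. The starting point of this article is the work of Kinra and Cipriano \cite{KC}. They study \eqref{state} and \eqref{cost} on the whole interval $[0,T]$, for an admissible set which is compact in $L^p(\Omega;L^2(0,T;\Hb^1))$. This assumption excludes $\Fc_K$ as soon as $K$ has two points.

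The obstruction in step iii) is due to Tsirelson \cite{Ts}; its discrete form is studied by Yor \cite{Yor}. Wang and Zhang \cite{WZ} obtained control problems with no optimal control in the strong formulation by inserting into the cost the irregular coefficient of an equation without strong solutions. Cox and Robinson \cite{CR} found such an equation in a problem with controlled diffusion. In our setting the equation, the noise and the quadratic form of the cost are prescribed, and the control acts only on the drift. Tsirelson's equation has to be generated by the nonlinearity of the fluid. We know of no earlier example of this kind for a fluid equation.

The construction needs moments of the linearized flow. In \cite{KC} they are deduced from the statement
\begin{equation}\label{KCexp}
\E\exp\Big\{\hat c\int_0^T\|v(t)\|_{\Hb^3}^2\dd t\Big\}<\infty\qquad(\hat c>0),
\end{equation}
see \cite[Theorem 3.2]{KC}. Its proof uses that a number $\eps_*$ in \cite[Subsection 3.1.6]{KC} can be chosen independently of $\omega$. We show that \eqref{KCexp} is false for a noise with one mode, and we prove a substitute for smooth data (Theorem \ref{second}). For the substitute we use Borell's inequality \cite{Bo}, following an idea from the theory of Gaussian rough paths \cite{CLL,FO}.

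The article is organized as follows. Section \ref{s2} contains the notation and the main results. Section \ref{s3} treats the state equation, and Section \ref{s4} the linearized and adjoint equations. In Section \ref{s5} we compute the adjoint state generated by a short pulse in the target. Section \ref{s6} carries out steps i) and ii), and Section \ref{s7} completes the proof.

\section{Notations and auxiliary results}\label{s2}

\subsection{Function spaces}
Let $\V$ be the space of smooth, divergence-free, mean-zero vector fields on $\mathbb T^2$, with the $C^\infty$ topology. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\mathcal P$ for the Leray projection, and $\A=-\Delta$. The space $\Hb^m$ is the completion of $\V$ for the norm $\|w\|_m=\|\A^{m/2}w\|$. We also put $\|w\|_\Up^2=(\Up w,w)$.

For $\kb\in\mathbb Z^2\setminus\{0\}$, let $\V_{\kb}$ be the plane spanned by $\kb^\perp\cos(\kb\cdot x)$ and $\kb^\perp\sin(\kb\cdot x)$. Define $\tau w(x)=w(x_1+\pi,x_2)$. We call $w$ \emph{even} if $\tau w=w$, and \emph{odd} if $\tau w=-w$. The elements of $\V_{\kb}$ have the parity of the first component of $\kb$. We use the convention $\sgn0=1$.

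\subsection{Linear and nonlinear operators}
Define
\[
\B(v,w)=\mathcal P\Big[(v\cdot\nabla)\Up w+\sum_j(\Up w)^j\nabla v^j\Big]=\mathcal P\big[(\curl\Up w)\,v^\perp\big],\qquad
\G(v)=\nu\Delta v-\B(v,v)+\beta\,\mathcal P\diver(|\Ar|^2\Ar).
\]
In two dimensions $\Ar^2=\frac12|\Ar|^2\mathrm I$, so $\diver \Ar^2$ is a gradient and \eqref{state} becomes
\begin{equation}\label{proj}
\Up v(t)=\Up v_0+\int_0^t(\G(v)+f)\dd t'+W_t .
\end{equation}
The two expressions for $\B$ give
\begin{equation}\label{Bid}
\curl\B(v,w)=v\cdot\nabla\curl\Up w,\qquad (\B(v,w),z)=-(\B(z,w),v)=(\Up w,\;z\cdot\nabla v-v\cdot\nabla z).
\end{equation}
In particular $(\B(w,v),w)=0$, and an integration by parts yields
\begin{equation}\label{Bk}
|(\B(v,w),w)|\le C\kappa(v)\|w\|_\Up^2,\qquad \kappa(v):=\|\nabla v\|_{L^\infty}+\sup_{\|z\|_1\le1}\big\||\nabla^2v|\,|z|\big\|\le C\|v\|_3 .
\end{equation}
We shall use the inequalities
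\begin{equation}\label{BG}
\|y\|_{L^\infty}\le C(1+\|y\|_{H^1})\log^{1/2}(3+\|y\|_{H^2}),\qquad \kappa(v)\le C(1+\|v\|_2)\log^{1/2}(3+\|v\|_3).
\end{equation}
The first is due to Brezis and Gallouet \cite{BG}, and it bounds the first term of $\kappa(v)$. By H\"older's inequality and $\|z\|_{L^{2/\theta}}\le C\theta^{-1/2}\|z\|_1$, the second term is at most $C\theta^{-1/2}\|v\|_2^{1-2\theta}\|v\|_3^{2\theta}$ for $0<\theta\le\frac12$. It remains to take $1/\theta=2\log(3+\|v\|_3)$.

Finally, put $\Q(e,e')=\B(\Up^{-1}e,\Up^{-1}e')+\B(\Up^{-1}e',\Up^{-1}e)$. We need the following fact about triads.
\begin{itemize}
\item[(T)] Let $e\in\V_{\kb}$ and $e'\in\V_{\lb}$ be unit vectors. If $\kb$ and $\lb$ are parallel, then $\Q(e,e')=0$. Otherwise $\Q(e,e')\in\V_{\kb+\lb}\oplus\V_{\kb-\lb}$, and if moreover $|\kb|\ne|\lb|$, the component in $\V_{\kb+\lb}$ has norm at least $c(|\kb|+|\lb|)^{-7}$.
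\end{itemize}
Indeed, by \eqref{Bid}, the Fourier coefficient of $\curl\Q(e,e')$ at $\kb+\lb$ has modulus equal to a constant times
\[
\frac{|\kb^\perp\cdot\lb|\;\big||\kb|^2(1+\alpha_1|\kb|^2)-|\lb|^2(1+\alpha_1|\lb|^2)\big|}{|\kb||\lb|(1+\alpha_1|\kb|^2)(1+\alpha_1|\lb|^2)} .
\]

\subsection{The noise}
Let $b^1,b^2,\dots$ be independent standard Brownian motions, let $(\Fs_t)$ be their augmented filtration, and write $\E_t=\E[\,\cdot\,|\Fs_t]$. We assume that
\begin{equation}\label{noise}
W_t=\sum_ib^i_tG_i,\qquad G_i\in\V,\qquad \sum_i\|G_i\|_m^2<\infty\quad\text{for all }m .
\end{equation}
For $M\in\mathbb N$, let $\Theta_M$ be the least $\theta\ge1$ such that, on $[0,T]$, we have $\|W_t\|_M\le\theta t^{3/8}$ and
\begin{equation}\label{split}
W_t=w_1(t)+\int_0^tw_2\dd t'\quad\text{for some $w_1,w_2$ with}\quad \sup_t\|w_1\|_M\le2,\quad \|w_2\|_{L^2(0,T;\Hb^M)}\le\theta .
\end{equation}
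Let $\zeta_M=1\wedge\inf\{t:\|W_t\|_M>t^{3/8}\}$. \emph{Throughout, $L$ denotes a random variable of the form $C\exp(C\Theta_M^{4/3})$, which may change from line to line.}

\begin{lemma}\label{tame}
We have $\Pb(\zeta_M\le t)=O(t^q)$ for every $q$. Every variable $L=C\exp(C\Theta_M^{4/3})$ has finite moments of all orders, and there is a constant $C'$ such that $\E_tL\le C'$ on $\{t<\zeta_M\}$ for all $t$.
\end{lemma}

\begin{proof}
By Fernique's theorem, $\sup_{t\le T\vee1}t^{-3/8}\|W_t\|_M$ has Gaussian tails. Brownian scaling then gives the first assertion.

Borell's inequality \cite{Bo} implies the following. If a Borel set has positive measure for a centered Gaussian law on a separable Banach space, then its enlargement by the Cameron--Martin ball of radius $\theta$ has measure at least $1-C\exp(-\theta^2/4)$. We apply this to the unit ball of $C([0,T];\Hb^M)$. It follows that the variable $\Theta'(W)$, defined like $\Theta_M$ with $1$ in place of $2$ in \eqref{split}, has Gaussian tails. On $\{t<\zeta_M\}$ we have $\Theta_M\le1+\Theta'(W_{t+\cdot}-W_t)$, since $W_{\cdot\wedge t}$ can be absorbed into $w_1$. The right-hand side is independent of $\Fs_t$, and the remaining assertions follow.
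\end{proof}

\subsection{Control problem}
Let $K\subset\V$ be compact and convex, and let $\Fc_K$ be the set of all $(\Fs_t)$-progressively measurable $K$-valued processes on $[0,T]$. All targets in this article are deterministic and belong to $C^\infty([0,T];\V)$. The control problem is
\begin{equation}\label{P}
\min\{\J(f):f\in\Fc_K\}.
\end{equation}
We write $v^f$ for the solution of \eqref{proj}. Up to an additive constant, $\J(f)=\E F(f)$, where
\[
F(f)=\int_0^T\Big[\frac12\|v^f\|^2-(v^f,v_d)+\frac\lambda2\|f\|^2\Big]\dd t .
\]
Both $v^f$ and $F(f)$ are defined path by path, also for controls which are not adapted.

\subsection{Main results}

\begin{theorem}\label{main}
Assume \eqref{cases}, and let $\nu,T,\lambda>0$ and $v_0=0$. Let $W$ satisfy \eqref{noise}, with all $G_i$ even and $G_1\neq0$. Then there exist a compact convex set $K\subset\V$ containing $0$ and a deterministic target $v_d\in C^\infty([0,T];\V)$ for which problem \eqref{P} has no solution.
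\end{theorem}

\begin{remark}
The noise may have one mode or infinitely many. Some $G_i$ may vanish, so the controller is allowed to observe additional independent Brownian motions. The set $\Fc_K$ is closed, bounded and convex in $L^p(\Omega;L^2(0,T;\Hb^m))$ for all $p$ and $m$. Hence the compactness assumption in \cite[Theorem 2.5]{KC} cannot be weakened to closedness and boundedness. It also follows that $\J$ is not weakly lower semicontinuous on $\Fc_K$, and that no minimizing sequence converges in mean square. The theorem says nothing about the case where $K$ is a Sobolev ball, or about non-degenerate noise.
\end{remark}

\begin{theorem}\label{second}
Assume \eqref{cases} and \eqref{noise}, and let $v_0\in\V$. No symmetry is assumed.
\begin{itemize}
\item[(i)] Let $K\subset\V$ be compact and convex, and let $v_d\in C^\infty([0,T];\V)$. Every Sobolev norm of the state $v^f$ and of the adjoint state $\pp^f$ defined in \eqref{adj} is bounded, uniformly in $t$ and $f\in\Fc_K$, by a variable with finite moments of all orders. Every solution $f$ of \eqref{P} satisfies
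\[
\E\int_0^T(\lambda f+\pp^f,g-f)\dd t\ge0\qquad\text{for all }g\in\Fc_K .
\]
\item[(ii)] If $\alpha_1,\beta>0$, $W_t=b^1_t\,(\sin x_2,0)$, $v_0=0$ and $f=0$, then the expectation in \eqref{KCexp} is infinite for every $\hat c>0$.
\end{itemize}
\end{theorem}

\section{Global solutions of the state equation}\label{s3}

\begin{proposition}\label{apriori}
Let $m\ge4$, $M=2m+4$ and $R\ge1$. Suppose that $W=w_1+\int_0^\cdot w_2\dd t$ with $\sup_t\|w_1\|_M\le2$ and $\|f+w_2\|_{L^2(0,T;\Hb^M)}\le R$. Then \eqref{proj} has a unique solution $v\in L^\infty(0,T;\Hb^m)$, and
\begin{equation}\label{R43}
\log\Big(3+\sup_t\|v\|_m\Big)+\int_0^T\kappa(v)\dd t\le CR^{4/3}.
\end{equation}
If $\beta>0$, then also $\sup_t\|v\|_2^2\le CR^{4/3}$.
\end{proposition}

\begin{proof}
We prove the bounds for the Fourier--Galerkin approximations. They pass to the limit, since a subsequence converges in $C([0,T];\Hb^3)$. Uniqueness follows from $(\G(v)-\G(v'),v-v')\le C\kappa(v)\|v-v'\|_\Up^2$, which is a consequence of \eqref{Bk} and the monotonicity of $\Ar\mapsto|\Ar|^2\Ar$.

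\smallskip\noindent\textbf{Step I.} \emph{Energy inequalities.}
Put $z=\Up^{-1}w_1$, $u=v-z$, $g=f+w_2$ and $E_j=\|\A^{j/2}u\|_\Up^2$ for $0\le j\le m$. We test $\partial_t\Up u=\G(v)+g$ with $\A^ju=\A^jv-\A^jz$. By \eqref{Bid} and \eqref{Bk}, $|(\B(v,v),\A^jz)|\le C\|v\|_\Up^2$. Hence
\begin{equation}\label{Ej}
\tfrac12E_j'\le(\G(v),\A^jv)+C\big(1+E_0+\beta\|\Ar\|_{L^3}^3+\|g\|_M\|u\|\big).
\end{equation}
Since $(v\cdot\nabla v,\A v)=0$ on $\mathbb T^2$, \eqref{Bid} gives $(\B(v,v),\A v)=\frac{\alpha_1}2\int\Ar\Delta v\cdot\Delta v$, where $\Delta v=\diver\Ar$. As in \cite{BI}, we obtain
\begin{equation}\label{low}
(\G(v),v)=-\nu\|v\|_1^2-\frac\beta2\int|\Ar|^4,\qquad
(\G(v),\A v)\le-\nu\|v\|_2^2-\frac\beta2\int|\Ar|^2|\nabla\Ar|^2+C\alpha_1\int|\Ar||\nabla\Ar|^2 .
\end{equation}
At the top order we claim that
\begin{equation}\label{high}
(\G(v),\A^mv)\le-\nu\|v\|_{m+1}^2+C\big(\|\nabla v\|_{L^\infty}+\beta\|\Ar\|_{L^\infty}^2\big)\|\A^{m/2}v\|_\Up^2 .
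\end{equation}
For the cubic term this is Moser's product estimate. With $y=\curl v$, we have
\[
(\B(v,v),\A^mv)=(v\cdot\nabla y,\A^{m-1}y)+\alpha_1(v\cdot\nabla\A y,\A^{m-1}y).
\]
Let $i=m-1$ for the first inner product and $i=m$ for the second. We integrate by parts and discard $(v\cdot\nabla D^iy,D^iy)=0$. What remains is a sum of integrals $\int D^{i_1}\nabla v\;D^{i_2}\nabla v\;D^{i_3}\nabla v$ with $i_1+i_2+i_3=2i$ and $0\le i_1,i_2,i_3\le i$. By the Gagliardo--Nirenberg inequalities, each is bounded by $C\|\nabla v\|_{L^\infty}\|v\|_{i+1}^2$. This proves \eqref{high}. By \eqref{Ej} and \eqref{high}, the quantity $\Xi=\sup_t\log(3+E_m)$ satisfies
\begin{equation}\label{Xi}
\Xi\le CR+C\int_0^T\big(\kappa(v)+\beta\|\Ar\|_{L^\infty}^2\big)\dd t .
\end{equation}

\noindent\textbf{Step II.} \emph{Third grade.}
We add \eqref{Ej} for $j=0$ and $j=1$. Then we use \eqref{low}, $\|u\|\le C(1+\|\Ar\|_{L^4})$ and Young's inequality to get
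\[
(E_0+E_1)'+c\big\||\Ar|^2\big\|_{H^1}^2\le C\big(1+E_0+E_1+\|g\|_M^{4/3}\big).
\]
Thus $\sup_t\|v\|_2^2+\int_0^T\||\Ar|^2\|_{H^1}^2\dd t\le CR^{4/3}$. By \eqref{BG}, the integral in \eqref{Xi} is at most $CR^{2/3}\Xi^{1/2}$. Therefore $\Xi\le CR^{4/3}$, and \eqref{R43} follows.

\smallskip\noindent\textbf{Step III.} \emph{Second grade and Navier--Stokes.}
If $\alpha_1>0=\beta$, we use $(\B(v,v),\A\Up v)=0$, as in \cite{CO}. Then \eqref{Ej} gives $E_1+\alpha_1E_2\le CR^2$. Hence $\kappa(v)\le CR$ and $\Xi\le CR$.

If $\alpha_1=\beta=0$, then \eqref{Ej} and \eqref{low} give $\sup_t\|v\|_1^2+\int_0^T\|v\|_2^2\dd t\le CR^2$. By interpolation,
\[
\|\nabla v\|_{L^\infty}\|v\|_m^2\le C\|v\|_1^{1+1/m}\|v\|_{m+1}^{2-1/m}.
\]
So the viscous term in \eqref{high} yields $E_m\le CR^C$. Now \eqref{BG} gives $\int_0^T\kappa(v)\dd t\le CR\log^{1/2}(3+R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(ii)]
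By uniqueness, $v=(y(t,x_2),0)$, where $y(t,\cdot)$ is symmetric about $\pi/2$. With primes denoting derivatives in $x_2$,
\[
\mathrm d(y-\alpha_1y'')=\big(\nu+6\beta (y')^2\big)y''\dd t+\sin x_2\dd b^1 .
\]
Since $y'(t,\pi/2)=0$, the process $I_t=(y-\alpha_1y'')(t,\pi/2)$ satisfies $\mathrm dI=-\frac\nu{\alpha_1}\big(I-y(t,\pi/2)\big)\dd t+\mathrm db^1$.

Fix a small $c_0>0$ and let $R$ be large. By the Cameron--Martin theorem, the event $\{\sup_{t\le T}|b^1_t-Rt|\le c_0\}$ has probability at least $c\exp(-TR^2/2)$. On this event, Proposition \ref{apriori} gives $\|y\|_{L^\infty}\le C\|v\|_2\le CR^{2/3}$. Hence $I_t\ge cR$ and $|y''(t,\pi/2)|\ge cR$ for $t\ge T/2$. Since $\|y''\|_{L^\infty}^2\le C\|v\|_2\|v\|_3$, we get $\|v\|_3\ge cR^{4/3}$ for these times. The expectation in \eqref{KCexp} is therefore at least $c\exp(c\hat cR^{8/3}-TR^2/2)$, and we let $R\to\infty$.
\end{proof}

\section{Linearized and adjoint equations}\label{s4}

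The estimates of this section are pathwise, and the controls $f$ and $f+k$ need not be adapted. In an estimate of order $m$, the variable $L$ depends on the controls and the target only through bounds for them in $L^\infty(0,T;\Hb^{M(m)})$. Here $M(m)\ge m$ is a suitable nondecreasing function of $m$. Proposition \ref{apriori} with $R=C\Theta_M$ gives
\begin{equation}\label{vL}
\sup_t\|v^f\|_m+\exp\Big(C\int_0^T\kappa(v^f)\dd t\Big)\le L .
\end{equation}
Let $\Lc^f_t=D\G(v^f(t))$ and $\bar\Lc_t=\int_0^1D\G\big(v^f+\theta(v^{f+k}-v^f)\big)\dd\theta$. Thus $\bar\Lc=\Lc^f$ when $k=0$.

\begin{lemma}\label{lin}
Let $\Mc_t$ be $\bar\Lc_t$ or $\bar\Lc^*_{T-t}$. The equation $\partial_t\Up w=\Mc w+g$ is well posed, and for $t\le t'$,
\[
\|\Up^{1/2}w(t')\|_m\le L\Big(\|\Up^{1/2}w(t)\|_m+\int_t^{t'}\|\Up^{-1/2}g\|_m\Big).
\]
If $\alpha_1=0$ and $w(0)=0$, then also $\sup_t\|w\|_1^2\le L\int_0^T\|g\|^2\dd t$.
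\end{lemma}

\begin{proof}
Put $\bar v=\frac12(v^f+v^{f+k})$. The derivative of $\Ar\mapsto|\Ar|^2\Ar$ is nonnegative, so \eqref{Bk} gives
\[
(\Mc w,w)\le-\nu\|w\|_1^2+C\kappa(\bar v)\|w\|_\Up^2 .
\]
For a multi-index $\nb\ne0$, let $\Mc_{\nb}$ be obtained by applying $\partial^{\nb}$ to the coefficients of $\Mc$. For both choices of $\Mc$, the last expression in \eqref{Bid} and an integration by parts give
\[
|(\Mc_{\nb}w,z)|\le\big(C\|\partial^{\nb}\bar v\|_{L^\infty}\|\nabla w\|_\Up+L\|w\|_\Up\big)\|z\|_\Up .
\]
Let $y_j=\|\A^{j/2}w\|_\Up$ for $j\ge0$, and $y_{-1}=0$. Differentiating the equation $j$ times, we obtain by Leibniz' rule
\[
\tfrac12(y_j^2)'+\nu\|w\|_{j+1}^2\le C\kappa(\bar v)y_j^2+Ly_{j-1}y_j+(g,\A^jw).
\]
The first estimate follows from \eqref{vL} and Gronwall's lemma, by induction on $j$. It gives existence through Galerkin's method, as well as uniqueness. For the second estimate we take $j=1$ and absorb $(g,\A w)$ into the viscous term.
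\end{proof}

Let $\U^f(t',t)e$ be the value at time $t'\ge t$ of the solution of $\partial_t\Up w=\Lc^fw$ with $\Up w(t)=e$. The \emph{adjoint state} $\pp^f$ is the pathwise solution of
\begin{equation}\label{adj}
-\partial_t\Up\pp=(\Lc^f)^*\pp+v^f-v_d,\quad\pp_T=0;\qquad\text{equivalently,}\qquad(\pp^f_t,e)=\int_t^T\big(\U^f(t',t)e,\,v^f-v_d\big)\dd t' .
\end{equation}

\begin{proposition}\label{taylor}
For every $m\ge0$ and $t\in[0,T]$,
\begin{gather}
\|\pp^f_t\|_m+\|\partial_t\pp^f_t\|_m\le L,\qquad \|v^{f+k}(t)-v^f(t)\|_m\le L\int_0^t\|k\|_m,\qquad \|\pp^{f+k}_t-\pp^f_t\|\le L\int_0^T\|k\|_3,\label{lip}\\
\Big|F(f+k)-F(f)-\int_0^T\Big[(\lambda f+\pp^f,k)+\frac\lambda2\|k\|^2\Big]\dd t\Big|\le L\Big(\int_0^T\|k\|_{-1}\dd t\Big)^2 .\label{tay}
\end{gather}
\end{proposition}

\begin{proof}
The difference $w=v^{f+k}-v^f$ solves $\partial_t\Up w=\bar\Lc w+k$. The difference of the adjoint states solves the adjoint equation for $f+k$ with source $(\Lc^{f+k}-\Lc^f)^*\pp^f+w$, whose $L^2$ norm is at most $L\|w\|_3$. Hence \eqref{lip} follows from Lemma \ref{lin} and \eqref{adj}.

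We test the equation for $w$ with $\pp^f$. This shows that the expression inside the absolute value in \eqref{tay} equals
\[
\int_0^T\Big[\tfrac12\|w\|^2+\big(\G(v^f+w)-\G(v^f)-\Lc^fw,\;\pp^f\big)\Big]\dd t .
\]
By \eqref{Bid} and \eqref{Bk}, its modulus is at most $L\int_0^T\|w\|_\Up^2\dd t$. If $\alpha_1>0$, Lemma \ref{lin} with $m=0$ gives $\|w\|_\Up\le L\int_0^T\|k\|_{-1}$. If $\alpha_1=0$, let $-\partial_tz=\bar\Lc^*z+w$ with $z(T)=0$. The second estimate of Lemma \ref{lin} gives
\[
\int_0^T\|w\|^2=\int_0^T(k,z)\le L\Big(\int_0^T\|w\|^2\Big)^{1/2}\int_0^T\|k\|_{-1}.
\]
In both cases \eqref{tay} follows.
\end{proof}

For $f$ and $f+k$ in $\Fc_K$, Proposition \ref{taylor} and Lemma \ref{tame} give the following formula for the variation of the cost:
\begin{equation}\label{grad}
\J(f+k)-\J(f)=\int_0^1\E\int_0^T\big(\lambda(f_t+\theta k_t)+\E_t\pp_t^{f+\theta k},\,k_t\big)\dd t\dd\theta .
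\end{equation}
Theorem \ref{second}(i) follows from \eqref{vL}, \eqref{lip} and \eqref{tay}, applied with $k=\theta(g-f)$ and $\theta\downarrow0$.

From now on the hypotheses of Theorem \ref{main} are in force and all targets are even. Then, path by path,
\begin{equation}\label{sym}
v^{\tau f}=\tau v^f,\qquad \pp^{\tau f}=\tau\pp^f,\qquad F(\tau f)=F(f).
\end{equation}

\section{Adjoint state generated by a short pulse}\label{s5}

Fix $\delta\in(0,\frac12)$. For small $\eps>0$ put
\[
a=\eps^4,\qquad d=\delta a,\qquad t_0=a-d,\qquad t_1=a+d .
\]
Let $\rho\in C^\infty([0,\infty))$ be negative on $(1,1+\delta)$, positive on $[0,1)\cup(1+\delta,4)$, and zero on $[4,\infty)$. Let $\vartheta\ge0$ be smooth and supported in $(2,3)$, with integral one, and put $\vartheta_a(t)=a^{-1}\vartheta(t/a)$. Given $\eta>0$ and even fields $\psi,\chi\in\V$ with $\|\psi\|=1$, define
\begin{equation}\label{pulse}
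H_t=\eta\big[\rho(t/a)\psi+\eps\vartheta_a(t)\chi\big],\qquad h=\partial_t\Up H,\qquad \Gamma(e,e')=(\Q(e,e'),\chi).
\end{equation}
Adding $h$ to the target adds $\Lambda(f)=-\int_0^T(v^f,h)\dd t$ to $F(f)$. It adds to $\pp^f$ the solution $\qq^f$ of \eqref{adj} with $-h$ in place of $v^f-v_d$. Thus $\qq^f$ is the gradient of $\Lambda$. Both $\Lambda(f)$ and $\qq^f$ depend only on the restriction of $f$ to $[0,4a]$, and $\qq^f_t=0$ for $t\ge4a$.

\begin{lemma}\label{short}
Let $e\in\V$ and $D=(1+\|\chi\|)\|e\|_9$. With $L$ independent of $\eps,\eta,\psi,\chi$ and $e$, we have
\begin{align}
(\qq^f_t,e)&=(H_t,e)+\eta\eps\int_t^T\vartheta_a(t')\big[\nu(\Delta\Up^{-1}e,\chi)-\Gamma(W_{t'},e)\big]\dd t'+O(LD\eta\eps^4),\label{q1}\\
(\qq^{f+k}_t-\qq^f_t,e)&=-\eta\eps\int_t^T\vartheta_a(t')\,\Gamma\Big(\int_0^{t'}k,\;e\Big)\dd t'+O\Big(LD\eta\eps^{5/2}\int_0^{4a}\|k\|_6\Big).\label{q2}
\end{align}
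If $e$ is odd, then
\begin{equation}\label{q3}
|(\qq_t^f,e)|\le LD\eta\eps^4\quad\text{for all }t,\qquad |\partial_t(\qq^f_t,e)|\le LD\eta\eps^{3/2}\quad\text{for }t\le2a .
\end{equation}
\end{lemma}

\begin{proof}
An integration by parts in time in \eqref{adj} gives
\begin{equation}\label{ibp}
(\qq^f_t,e)=(H_t,e)+\int_t^T\big(\Lc^f_{t'}\U^f(t',t)e,\;H_{t'}\big)\dd t' .
\end{equation}
Let $t\le t'\le4a$. By \eqref{proj}, $v^f(t')=\Up^{-1}W_{t'}+O(La)=O(L\eps^{3/2})$ in $\Hb^9$. By Lemma \ref{lin} and the linearized equation, $\U^fe=\Up^{-1}e+O(La\|e\|_6)$ in $\Hb^3$. The cubic part of $\G$ contributes to $\Lc^f$ only terms which are quadratic in $v^f$. Hence, in $L^2$,
\[
\Lc^f_{t'}\U^fe=\nu\Delta\Up^{-1}e-\Q(W_{t'},e)+O(L\eps^3\|e\|_6).
\]
The term of $H$ containing $\psi$ contributes $O(L\eta a\|e\|_6)$ to the integral in \eqref{ibp}. This proves \eqref{q1}, even with $\|e\|_6$ in place of $\|e\|_9$.

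Next let $I=\int_0^{4a}\|k\|_6$. We have $\|v^{f+k}-v^f\|_6\le LI$ on $[0,4a]$. The equations for the differences then give, in $\Hb^3$,
\[
v^{f+k}(t')-v^f(t')=\Up^{-1}\int_0^{t'}k+O(LaI),\qquad (\U^{f+k}-\U^f)e=O(LaI\|e\|_6).
\]
Consequently $\Lc^{f+k}\U^{f+k}e-\Lc^f\U^fe=-\Q(\int_0^{t'}k,e)+O(L\eps^{3/2}I\|e\|_6)$ in $L^2$. Inserting this in \eqref{ibp} gives \eqref{q2}.

If $e$ is odd, the explicit terms in \eqref{q1} vanish by parity, which gives the first bound in \eqref{q3}. Moreover,
\[
\partial_t(\qq^f_t,e)=-(\qq^f_t,\Lc^f_t\Up^{-1}e)=-(\qq^f_t,\nu\Delta\Up^{-1}e)-(\qq_t^f,e'),\qquad\|e'\|_6\le L\eps^{3/2}\|e\|_9 .
\]
For $t\le2a$ we have $\|H_t\|\le C\eta$. The second bound follows by applying \eqref{q1}, with the $\Hb^6$ norm, to the odd field $\Delta\Up^{-1}e$ and to $e'$.
\end{proof}

\section{Adding an actuator}\label{s6}

We argue by contradiction. In this section and the next we assume:
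\begin{itemize}
\item[(E)] Problem \eqref{P} has a solution for every compact convex $K\subset\V$ containing $0$ and every $v_d\in C^\infty([0,T];\V)$.
\end{itemize}

\begin{definition}\label{level}
Let $K\subset\V$ be the convex hull of finitely many trigonometric polynomials, with $0\in K=\tau K$. Let $v_d$ be an even target. Let $\phi$ be orthogonal to $K$ and belong to $\V_{(1,n_0)}$ for some $n_0\in\mathbb N$, and put
\[
Z(f)=-(\pp^f_0,\phi).
\]
The triple $(K,v_d,\phi)$ is called a \emph{level} if the following two conditions hold.
\begin{itemize}
\item[(L1)] There are $c>0$ and $M$ such that $(\E_t\pp^f_t,k)\ge c\|k\|$ on $\{t<c\wedge\zeta_M\}$, for all $t$, $f\in\Fc_K$ and $k\in K$.
\item[(L2)] There is a solution $f^*$ of \eqref{P} with $z_*:=\E Z(f^*)\ge\frac34$.
\end{itemize}
We regard $f^*$ and $z_*$ as part of the level.
\end{definition}

By (L1) and \eqref{grad}, every optimal control vanishes before time $c\wedge\zeta_M$. The variable $Z(f)$ is the gain per unit of an early push in the direction $\phi$, which is not yet available to the controller. By \eqref{sym}, $Z(\tau f)=-Z(f)$.

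\begin{proposition}\label{step}
Let $\mu\in(0,\frac14)$ and $n\ge4$.
\begin{itemize}
\item[(i)] There is a level with $z_*\ge1-\mu$.
\item[(ii)] For every level $(K,v_d,\phi)$ there is a level $(K^+,v_d^+,\phi^+)=(K+\Sigma,v_d+h,\phi^+)$ with
\[
z_*^+\ge1-\mu,\qquad \Sigma\perp K,\qquad \sup_{k\in\Sigma}\|k\|_n+\|h\|_{C^n([0,T];\Hb^n)}\le\mu ,
\]
where $\Sigma$ is a simplex containing $0$. Moreover, there are times $0<t_0<t_1<\mu$, a real Brownian motion $Y$ which is a nonzero linear functional of $W$, $\Fs_{t_1}$-measurable variables $X(f)\in[-1,1]$, and a number $\varsigma>0$ with the following property. If $f=g+k$ with $g\in\Fc_K$ and $k\in\Fc_\Sigma$, and if $\J^+(f)\le\inf\J^++\varsigma$, then
\begin{equation}\label{links}
\E\big|Z^+(f)-\xi X(f)\big|\le\mu,\qquad \E\big[X(f)Z(g)\big]\ge z_*-\mu,\qquad\text{where }\xi=\sgn Y_{t_0}.
\end{equation}
\end{itemize}
\end{proposition}

The superscript $+$ marks the objects of the new level. The rest of this section proves both parts together. In case (i) we start from $K=\{0\}$, $v_d=0$ and $\phi=0$.

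\subsection{Choice of the fields and parameters}
We fix $\delta$, let $\eps\to0$, and take $h$ from \eqref{pulse}. The symbols $o(\cdot)$ denote deterministic bounds which are uniform in the controls. The letter $C_0$ denotes absolute constants.

In case (ii), $\Sigma$ is the simplex with vertices $0$ and
\[
k_{ij}=\gamma(\psi+j\psi')+ri(\phi+j\varphi'),\qquad i,j\in\{-1,1\}.
\]
Here $\psi,\psi'$ are even and $\varphi'$ is odd, so that $\tau k_{ij}=k_{-i,j}$. A point of $\Sigma$ is written as
\[
k=\bar k+r(u\phi+u'\varphi'),\qquad \bar k=\gamma(s\psi+s'\psi'),\qquad |s'|,|u|,|u'|\le s\le1 .
\]
The coordinate $s$ turns the actuator on, and $u$ carries the sign chosen by the controller. The noise will determine $s'$, and thereby the relative sign of $u$ and $u'$. In case (i) we keep only the vertices $0$ and $k_{\pm1,1}$, with $\psi'=0$ and $u:=u'$. In both cases we choose one more odd unit field $\varphi$ and put
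\[
\phi^+=\varphi/(\eta\eps rd),\qquad X(f)=\frac1d\int_a^{t_1}u_t\dd t .
\]
The new pathwise cost is $F^+=F+\Lambda$, and the new adjoint state is $\pp+\qq$.

\smallskip\noindent\emph{Case (i).} Let $\gamma=r=1$ and $\eta=\eps^{-10}$. Take unit vectors $\psi\in\V_{(0,1)}$ and $\varphi\in\V_{(1,2)}$. Let $\varphi'$ be the sum of a unit vector of $\V_{(1,0)}$ and a unit vector of $\V_{(1,1)}$. By (T), there is $\chi\in\V_{(2,1)}\oplus\V_{(2,2)}$ with
\[
\Gamma(\varphi',\varphi')=\Gamma(\varphi',\varphi)=1 .
\]
In this case we put $Y\equiv1$ and $\xi=1$.

\smallskip\noindent\emph{Case (ii).} Let $q=18n+18$ and $M'=M(100q)$, with $M(\cdot)$ as in Section \ref{s4}. Put
\[
N=2\lceil\eps^{-1/M'}\rceil,\qquad N'=\lceil\eps^{-1/100}\rceil,\qquad \eta=\eps^{6n},\qquad\gamma=\eta\eps^4,\qquad r=\gamma^2a/N .
\]
Then $1\ll N\ll N'$ and $\eps^q=o(\eta\eps rd)$. Let $\lb$ be such that $G_1$ has a nonzero component in $\V_{\lb}$, and choose $\kb\in\{(1,0),(0,1)\}$ not parallel to $\lb$. Let $\psi,\psi'$ be an orthonormal basis of $\V_{N\kb}$, and take unit vectors $\varphi'\in\V_{(1,N)}$ and $\varphi\in\V_{(1,N')}$. We claim that there is an even field $\chi\in\V_{(2,N+N')}\oplus\V_{N\kb+\lb}$ with
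\begin{equation}\label{Gam}
\Gamma(\varphi',\varphi)=1,\qquad\Gamma(\phi,\varphi)=0,\qquad|\Gamma(G_1,\psi')|\ge1,\qquad\|\chi\|\le C(N')^7 .
\end{equation}
By (T), the first component of $\chi$ can be chosen to give the first identity. The second identity holds because the Fourier supports are disjoint. The component of $\Q(G_1,\psi')$ in $\V_{N\kb+\lb}$ comes from the modes $\lb$ and $2N\kb+\lb$ of $G_1$, and the latter decays faster than any power of $N$. This component therefore has norm at least $cN^{-7}$. So the second component of $\chi$, which does not affect the two identities, can be chosen to give the third property.

Put $Y_t=\Gamma(W_t,\psi')$. This is a Brownian motion with $\E Y_t^2\ge t$. For small $\eps$ we have $\Sigma\perp K$ and $\varphi\perp K^+$. Moreover,
\[
\sup_{k\in\Sigma}\|k\|_{M'}\le C\gamma/\eps\to0,\qquad\|h\|_{C^n([0,T];\Hb^n)}\le C\eta\eps^{-4n-7}(N')^{n+9}\to0 .
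\]
In particular, the estimates of order $m\le100q$ in Section \ref{s4} hold for $K^+$-valued controls, uniformly in $\eps$. For $K$-valued controls they hold at every order. Hence \eqref{lip} gives, for $g$ with values in $K$ and $k$ with values in $\Sigma$,
\begin{equation}\label{old}
|(\pp_t^{g+k},\varphi)|\le L\eps^q,\qquad\text{and}\qquad|(\pp^g_t,e)|\le L\eps^q,\quad|(\pp^{g+k}_t,e)|\le L\gamma N^3\quad\text{for }e\in\{\psi,\psi',\varphi'\}.
\end{equation}
For $e\in\{\psi,\psi',\phi,\varphi',\varphi\}$, the factor $D$ of Lemma \ref{short} satisfies $DN^6\le C(N')^{22}\le\eps^{-1/4}$.

\smallskip
In both cases only finitely many variables $L$ occur below, and none of them depends on $\eps$. By Lemma \ref{tame} we can fix a stopping time $\zeta=c\wedge\zeta_M$, independent of $\eps$, such that on $\{t<\zeta\}$ the inequality in (L1) holds for $K$ and all these variables satisfy $\E_tL\le C$. Put
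\[
\Omega_0=\{\zeta>4a\},\qquad \Omega_1=\Omega_0\cap\{|Y_t|>\eps^{5/2}\text{ for all }t\in[t_0,t_1]\}.
\]
The probability of $\Omega_0^c$ decays faster than any power of $\eps$. This event therefore contributes negligibly to the expectation of any variable bounded by $L\eps^{-C}$. Brownian scaling and the arcsine law give $\Pb(\Omega_1^c)\le C_0\sqrt\delta+o(1)$.

\subsection{Reduced controls}
We call $f=g+k\in\Fc_{K^+}$ \emph{reduced} if, for almost every $(t,\omega)$ with $t<\zeta$,
\begin{itemize}
\item[(R1)] $g_t=0$;
\item[(R2)] $s_t=0$ when $\rho(t/a)>\eps$, and $s_t=1$ when $\rho(t/a)<-\eps$;
\item[(R3)] $u'_t=u_t\sgn Y_t$ when $t\le2a$ and $|Y_t|>\eps^{5/2}$.
\end{itemize}
The function $\rho$ has only three zeros in $[0,4]$. Hence (R2) implies
\begin{equation}\label{window}
\int_0^{4a}\big|s_t-\mathbf 1_{(a,t_1)}(t)\big|\dd t=o(d)\qquad\text{on }\Omega_0 .
\end{equation}

\begin{lemma}\label{reduce}
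For small $\eps$, the new triple satisfies {\rm(L1)}. Moreover, there is $c_\eps>0$ such that for every $f\in\Fc_{K^+}$ there is a reduced control $f^\sharp$ with
\[
\J^+(f)-\J^+(f^\sharp)\ge c_\eps\,\E\int_0^T\|f-f^\sharp\|\dd t .
\]
In particular, every optimal control is reduced.
\end{lemma}

\begin{proof}
Let $f\in\Fc_{K^+}$ and $P_t=\E_t(\pp^f_t+\qq^f_t)$. We claim that, on $\{t<\zeta\}$,
\begin{align}
(P_t,k_{ij})&=\gamma\eta\big[\rho(t/a)+o(\eps)\big],\label{g1}\\
(P_t,k_{i,1}-k_{i,-1})&=-2\gamma\eta\eps\big[Y_t+o(\eps^{5/2})\big]\qquad\text{for $t\le2a$, in case (ii)},\label{g2}\\
(P_t,g')&\ge\tfrac c2\|g'\|\qquad\text{for all }g'\in K .\label{g3}
\end{align}
The contribution of $\pp^f$ to \eqref{g1} and \eqref{g2} is $O(1)$ in case (i). By \eqref{old}, it is $O(\gamma^2N^3+r)$ in case (ii). In both cases it is $o(\gamma\eta\eps^{7/2})$. The same bound holds for $\lambda f_t$, so \eqref{g1} and \eqref{g2} will also hold for $P_t+\lambda f_t$.

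For $\qq^f$ we use \eqref{q3} on the odd part of $k_{ij}$ and \eqref{q1} on its even part. The Fourier support of $\chi$ is disjoint from that of $\psi$ and $\psi'$. We also have $|\Gamma(W_{t'},e)|\le LD\eps^{3/2}$ for $t'\le3a$, and $\E_tY_{t'}=Y_t$ for $t'\ge t$. This gives \eqref{g1} and \eqref{g2}. Inequality \eqref{g3} is trivial in case (i). In case (ii) it follows from (L1), \eqref{lip} and \eqref{q1}. Now \eqref{g1} and \eqref{g3} give (L1) for the new triple, on $\{t<\zeta\wedge a/2\}$.

To obtain $f^\sharp$, we make the following changes in turn on $\{t<\zeta\}$, using barycentric coordinates in $\Sigma$.
\begin{itemize}
\item We replace $g$ by $0$.
\item Where $\rho(t/a)>\eps$, we move all the weight to the vertex $0$. Where $\rho(t/a)<-\eps$, we move the weight of $0$ to $k_{1,1}$.
\item In case (ii), where $t\le2a$ and $|Y_t|>\eps^{5/2}$, we move the weight of $k_{i,-\sgn Y_t}$ to $k_{i,\sgn Y_t}$.
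\end{itemize}
The result is reduced. The estimates \eqref{g1}--\eqref{g3} hold for all controls on the segments joining successive modifications. By \eqref{grad}, each change lowers $\J^+$ by at least $c_\eps$ times its norm in $L^1(\Omega\times(0,T);L^2)$.
\end{proof}

\begin{lemma}\label{register}
Every reduced control satisfies $\E|Z^+(f)-\xi X(f)|\le C_0\sqrt\delta+o(1)$.
\end{lemma}

\begin{proof}
We have $\eta\eps rd\,Z^+(f)=-(\pp^f_0+\qq^f_0,\varphi)$. The term with $\pp^f$ is $o(\eta\eps rd)L$. This follows from \eqref{old} in case (ii), and from $\eta\eps d\to\infty$ in case (i).

On $\Omega_0$ we have $f=k$ on $[0,4a]$, and $(\qq^{\bar k}_0,\varphi)=0$ by \eqref{sym}. We apply \eqref{q2} to the increment $k-\bar k=r(u\phi+u'\varphi')$. Since $\Gamma(\phi,\varphi)=0$ and $\Gamma(\varphi',\varphi)=1$, \eqref{window} gives
\[
Z^+(f)=\frac1d\int_a^{t_1}u'_t\dd t+o(1)L\qquad\text{on }\Omega_0 .
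\]
On $\Omega_1$, this average equals $\xi X(f)$ by (R3). Both quantities are bounded by one, and the lemma follows.
\end{proof}

\subsection{Agreement of consecutive signs}
For $f=g+k$ we put $\ms=\E_{t_1}Z(g)$ in case (ii). In case (i) we put $\ms=X(f)$ and $z_*=1$.

\begin{lemma}\label{link}
If $f$ is reduced and $\J^+(f)\le\inf\J^++\eps rd$, then $\E[X(f)\,\ms]\ge\E\max(|\ms|,z_*)-o(1)$.
\end{lemma}

\begin{proof}
Define $\hat k$ by moving the weight of each $k_{-1,j}$ to $k_{1,j}$ on $[0,4a]$, and by $\hat k=0$ after $4a$. On $[0,4a]$ the controls $k$ and $\hat k$ have the same even part $\bar k$, and $\hat u=s$. By \eqref{window}, $X(\hat k)=1-o(1)$ on $\Omega_0$.

\smallskip\noindent\textbf{Step I.} \emph{Case (i).}
We integrate the gradient of $\Lambda$ along the segment from $\bar k$ to $k$. By \eqref{sym}, \eqref{q2} and \eqref{window},
\[
\Lambda(k)-\Lambda(\bar k)=-\tfrac12\eta\eps d^2\big[X(k)^2+o(1)L\big]\qquad\text{on }\Omega_0,
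\]
and the same holds for $\hat k$. Since $|F|\le L$ and $\eta\eps d^2\to\infty$, comparison with $\hat k$ gives $\E X(f)^2\ge1-o(1)$. This is the assertion.

\smallskip\noindent\textbf{Step II.} \emph{Expansion of the cost in case (ii).}
Let $g+k$ be any control satisfying (R1) and (R2), and put $C(\bar k)=\E[\Lambda(\bar k)+\frac\lambda2\int_0^{4a}\|\bar k\|^2\dd t]$. We claim that
\begin{equation}\label{expand}
\E F^+(g+k)\ge\E F(g)+C(\bar k)-rd\,\E[X(k)Z(g)]+o(rd),
\end{equation}
with equality if $k=0$ after $4a$.

On $\Omega_0$ we have $\Lambda(g+k)=\Lambda(k)=\Lambda(\bar k)+o(rd)L$, by (R1) and \eqref{q3}. We expand $F(g+k)$ by \eqref{tay}, using $(g,k)=0$ and $\|k\|_{-1}\le Cs\gamma/N$. By \eqref{lip} and \eqref{old},
\[
(\pp^g_t,k_t)=-ru_tZ(g)+O(Lrs_tt+L\eps^q).
\]
By \eqref{window}, the interval $[0,4a]$ thus contributes $\frac\lambda2\int_0^{4a}\|\bar k\|^2-rdX(k)Z(g)+o(rd)L$ on $\Omega_0$. Its share of the remainder in \eqref{tay} is at most $L\gamma^2a^2N^{-2}=Lra/N=o(rd)L$. Up to $O(L\eps^q)$, the interval $[4a,T]$ contributes at least
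\[
\Big(\frac\lambda2-\frac L{N^2}\Big)\gamma^2\int_{4a}^Ts_t^2\dd t-Lr\int_{4a}^Ts_t\dd t .
\]
If $L\le\lambda N^2/4$, this is at least $-CL^2r^2/\gamma^2=-CL^2ra/N$. The probability of the opposite event decays faster than any power of $\eps$. This proves \eqref{expand}.

\smallskip\noindent\textbf{Step III.} \emph{A competitor.}
Define
\[
\hat g=\tau g\ \text{ on }\{\zeta>t_1,\ \ms\le-z_*\},\qquad \hat g=f^*\ \text{ on }E:=\{\zeta>t_1,\ |\ms|<z_*\},\qquad\hat g=g\ \text{ elsewhere}.
\]
These events belong to $\Fs_{t_1}$, and $g$, $\tau g$ and $f^*$ vanish before $\zeta$. Hence $\hat g$ is adapted and satisfies (R1). For the same reason, the control equal to $g$ on $E$ and to $f^*$ elsewhere is adapted. The optimality of $f^*$ therefore gives $\E[\mathbf 1_EF(f^*)]\le\E[\mathbf 1_EF(g)]$. Together with \eqref{sym}, this yields $\E F(\hat g)\le\E F(g)$.

The control $f^*$ does not depend on $\eps$. So $\E_{t_1}Z(f^*)\to z_*$ in $L^1(\Omega)$, by reverse martingale convergence and Blumenthal's zero-one law. Hence
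\[
\E[X(\hat k)Z(\hat g)]=\E\max(|\ms|,z_*)+o(1).
\]
We now apply \eqref{expand} to $g+k$ and, with equality, to $\hat g+\hat k$. Since $\E[X(k)Z(g)]=\E[X(k)\ms]$, the lemma follows.
\end{proof}

\subsection{The sign is chosen at the first move}
To verify (L2), we must exclude that an optimal control hesitates and lets later noise decide its sign.

\begin{lemma}\label{commit}
The new problem has an optimal control $f^{*+}$ with $\E Z^+(f^{*+})\ge1-C_0\sqrt\delta-o(1)$.
\end{lemma}

\begin{proof}
Let $f$ be optimal. It exists by (E), and it is reduced by Lemma \ref{reduce}. Put $e=\phi+\xi\varphi'$. Let $c_*=\eta\eps d$ in case (i) and $c_*=1$ in case (ii). For $t\in[t_0,t_1]$ define
\[
V_t=-(\pp^f_t+\qq^f_t,e)/c_*,\qquad \Ms_t=\E_tV_t .
\]
Since $V$ is Lipschitz in time and the filtration is Brownian, $\Ms$ has a continuous version. By Doob's inequality, $\sup_t|\Ms_t|$ is integrable.

\smallskip\noindent\textbf{Step I.} \emph{Three estimates.}
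Let $\ell=L\eps^{1/2}$. By \eqref{lip} and \eqref{q3},
\begin{equation}\label{c1}
|\partial_tV_t|\le\ell/d .
\end{equation}
Next, let $w$ be a scalar function supported in $[t_0,t_1]$ such that $f+rwe$ has values in $K^+$ and $\|f_t+rw_te\|=\|f_t\|$. Then
\begin{equation}\label{c2}
F^+(f+rwe)-F^+(f)\le rc_*\Big[-\int wV\dd t+\frac\ell d\Big(\int|w|\dd t\Big)^2\Big].
\end{equation}
Indeed, the terms with $\lambda$ cancel. By \eqref{tay}, the second-order remainder of $F$ is at most $Lr^2(\int|w|)^2$. By \eqref{q2}, the same bound holds for the remainder of $\Lambda$ in case (ii). In case (i), \eqref{q2} shows that the remainder of $\Lambda$ is $-\frac12\eta\eps(\int w)^2+O\big(L\eta\eps^{5/2}(\int|w|)^2\big)$, and its first term is nonpositive.

Finally, $\E|\Ms_{t_1}-\ms|=o(1)$. In case (ii) this holds because $V_{t_1}=Z(g)+o(1)L$, by \eqref{lip}, \eqref{q3} and \eqref{old}. In case (i) we have $V_{t_1}=X(f)+o(1)L$ on $\Omega_0$, by the computation in Lemma \ref{register} with $\varphi'$ and $t_1$ in place of $\varphi$ and $0$. Since $|X(f)|\le1$ and $z_*\ge\frac34$, Lemma \ref{link} gives
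\begin{equation}\label{c3}
\Pb\big(|\Ms_{t_1}|<\tfrac12\big)=o(1),\qquad \E\big|X(f)-\sgn\Ms_{t_1}\big|=o(1).
\end{equation}

\noindent\textbf{Step II.} \emph{Folding the control.}
Put $S_t=\int_{t_0}^t|u|\dd t'$, and define the stopping times
\[
\bar\sigma=t_0\vee\big(t_1\wedge\zeta\wedge\inf\{t\ge t_0:|Y_t|\le\eps^{5/2}\}\big),\qquad\sigma_x=\bar\sigma\wedge\inf\{t\ge t_0:S_t>x\}\quad(x\ge0).
\]
On $\{\zeta>t_0\}$, properties (R1)--(R3) show that $f=0$ on $[0,t_0]$ and $f=\bar k+rue$ on $[t_0,\bar\sigma)$.

Fix $x>0$ and let $\iota=\sgn\Ms_{\sigma_x}$. On $\{\zeta>t_0\}$ we modify $f$ as follows. We replace $u$ by $|u|$ on $[t_0,\sigma_x)$, and if $\iota=-1$ we apply $\tau$ to the control after $\sigma_x$. The new control belongs to $\Fc_{K^+}$. On every path it equals $f+rwe$ or $\tau(f+rwe)$, where $w=(\iota|u|-u)\mathbf 1_{[t_0,\sigma_x)}$. Since $|u|\le1$,
\[
\Big(\int|w|\dd t\Big)^2\le4S_{\sigma_x}^2\le8\int_{t_0}^{\sigma_x}(\sigma_x-t)\dd S_t .
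\]
The optimality of $f$, \eqref{sym} and \eqref{c2} therefore give
\[
\E\int wV\dd t\le8\,\E\Big[\frac\ell d\int_{t_0}^{\sigma_x}(\sigma_x-t)\dd S_t\Big].
\]
On the other hand, $\E[\iota S_{\sigma_x}V_{\sigma_x}]=\E[S_{\sigma_x}|\Ms_{\sigma_x}|]$ and $\E\int_{t_0}^{\sigma_x}uV\dd t=\E\int_{t_0}^{\sigma_x}u\Ms\dd t$. By \eqref{c1},
\[
\E\int wV\dd t\ge\E\int_{t_0}^{\sigma_x}\Big[|\Ms_{\sigma_x}|-|\Ms_t|-\frac\ell d(\sigma_x-t)\Big]\dd S_t .
\]
Put $\Psi(x)=\E\big[|\Ms_{\sigma_x}|-9\ell(\sigma_x-t_0)/d\big]$. We combine the last two inequalities and substitute $t=\sigma_y$. Since $\sigma_y=\sigma_x$ when $S_{\bar\sigma}\le y\le x$, we obtain
\[
\int_0^x\big(\Psi(x)-\Psi(y)\big)\dd y\le0\qquad\text{for all }x>0 .
\]
Hence the mean $x^{-1}\int_0^x\Psi$ is at least $\Psi(x)$ and is nonincreasing in $x$. As $\Psi$ is bounded and right-continuous, it follows that $\Psi(x)\le\Psi(0)$. For $x=2d$ we have $\sigma_x=\bar\sigma$, so
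\begin{equation}\label{c4}
\E|\Ms_{\bar\sigma}|\le\E|\Ms_{\sigma_0}|+18\,\E\ell .
\end{equation}

\noindent\textbf{Step III.} \emph{Choice of the sign.}
Let $\iota_0=\sgn\Ms_{\sigma_0}$. By \eqref{c1},
\[
\E[\iota_0\Ms_{\bar\sigma}]=\E[\iota_0V_{\bar\sigma}]\ge\E|\Ms_{\sigma_0}|-2\,\E\ell .
\]
With \eqref{c4} this gives $\E[|\Ms_{\bar\sigma}|-\iota_0\Ms_{\bar\sigma}]=o(1)$. On $\Omega_1$ we have $\bar\sigma=t_1$. So \eqref{c3} yields $\E[\iota_0X(f)]\ge1-C_0\sqrt\delta-o(1)$.

Let $f^{*+}=\tau f$ on $\{\zeta>t_0,\ \iota_0\xi=-1\}$, and $f^{*+}=f$ elsewhere. This event belongs to $\Fs_{\sigma_0}$, and on it $f$ is even before $\sigma_0$. Thus $f^{*+}$ is adapted, and it is optimal by \eqref{sym}. On $\Omega_0$ we have $Z^+(f^{*+})=\iota_0\xi Z^+(f)$. Lemma \ref{register} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{step}]
We choose first $\delta$ and then $\eps$ small. Lemmas \ref{reduce} and \ref{commit} show that the new triple is a level with $z_*^+\ge1-\mu$. In case (ii), Lemmas \ref{register} and \ref{link} give \eqref{links}, with $\mu/2$ in place of $\mu$, for every reduced control whose cost is within $\eps rd$ of the infimum.

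Now let $\J^+(f)\le\inf\J^++\varsigma$ with $\varsigma\le\eps rd$. Then $f^\sharp$ is such a reduced control, and the bounded variable $\int_0^T\|f-f^\sharp\|\dd t$ has expectation at most $\varsigma/c_\eps$. Since $K^+$ is finite-dimensional, \eqref{lip} shows that the values of $X$, $Z$ and $Z^+$ for $f$ and for $f^\sharp$ are arbitrarily close in $L^2(\Omega)$ when $\varsigma$ is small. This gives \eqref{links}.
\end{proof}

\section{Non-existence of an optimal control}\label{s7}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (E).

\smallskip\noindent\textbf{Step I.} \emph{The limit problem.}
Let $(K_0,v_{d,0},\phi_0)$ be given by Proposition \ref{step}(i) with $\mu_0=1/100$. Let $M_0\ge4$ be such that the variable $L$ in Proposition \ref{taylor}, for $m=0$, depends only on bounds in $\Hb^{M_0}$. For $n\ge1$ we apply Proposition \ref{step}(ii) to level $n-1$, with smoothness index $n+M_0$ and a tolerance $\mu_n\le\mu_{n-1}/2$. This gives a level
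\[
(K_n,v_{d,n},\phi_n)=(K_{n-1}+\Sigma_n,\;v_{d,n-1}+h_n,\;\phi_n),
\]
together with $F_n$, $Z_n$, $X_n$, $\varsigma_n$ and $\xi_n=\sgn Y^n_{t_0^n}$. The tolerances will be restricted further below. Put
\[
K=\Big\{k_0+\sum_{n\ge1}k_n:\ k_0\in K_0,\ k_n\in\Sigma_n\Big\},\qquad v_d=v_{d,0}+\sum_{n\ge1}h_n .
\]
Both series converge uniformly with all derivatives. Thus $K$ is a compact convex subset of $\V$ containing every $K_n$, and $v_d\in C^\infty([0,T];\V)$.

For $f\in\Fc_K$, let $f_n\in\Fc_{K_n}$ be the orthogonal projection of $f$ onto the span of $K_n$. By Proposition \ref{taylor},
\begin{equation}\label{tail}
|\E F(f)-\E F_n(f_n)|\le C_1\mu_{n+1},
\end{equation}
where $C_1$ depends only on level $0$. Once level $n\ge1$ has been constructed, we choose $\mu_{n+1}<t_0^n$ so small that $2C_1\mu_{n+1}\le\varsigma_n$ and
\[
\E|\xi_n-\xi_n'|\le\mu_n,\qquad\text{where}\quad\xi_n'=\sgn\big(Y^n_{t_0^n}-Y^n_{\mu_{n+1}}\big).
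\]
The sign $\xi_n'$ is symmetric and depends only on the increments of the noise on $[\mu_{n+1},\mu_n]$.

\smallskip\noindent\textbf{Step II.} \emph{Tsirelson's equation.}
By (E), the problem with data $(K,v_d)$ has a solution $f$. By \eqref{tail}, the cost of $f_n$ at level $n$ is within $\varsigma_n$ of the infimum. Write $X_n$ for $X_n(f_n)$; this variable is $\Fs_{\mu_n}$-measurable. For $n\ge1$, \eqref{links} at levels $n$ and $n+1$ gives
\[
\E|Z_n(f_n)-\xi_nX_n|\le\mu_n,\qquad\E[X_{n+1}Z_n(f_n)]\ge1-\mu_n-\mu_{n+1}.
\]
Hence $\E[X_n\xi_n'X_{n+1}]\ge1-4\mu_n$. In particular, $\E|X_1|\ge1-4\mu_1$. Since $|x-y|\le1-xy$ for $x,y\in[-1,1]$, we also get $\E|X_n-\xi_n'X_{n+1}|\le4\mu_n$. Summing these bounds, we find that $D_n=\xi_1'\cdots\xi_n'X_{n+1}$ satisfies
\[
\E|X_1-D_n|\le8\mu_1\qquad\text{for all }n\ge1 .
\]

\noindent\textbf{Step III.} \emph{The contradiction.}
Let $\Phi\in L^2(\Omega)$ depend only on the increments of $(b^i)$ after some time $t>0$. If $\mu_n<t$, then $\xi_n'$ is independent of $(\Phi,\xi_1',\dots,\xi'_{n-1},X_{n+1})$, and so $\E[\Phi D_n]=0$. Such variables $\Phi$ approximate every element of $L^2(\Fs_T)$, and $|D_n|\le1$. Hence $D_n\to0$ weakly in $L^2(\Fs_T)$, and
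\[
1-4\mu_1\le\E|X_1|=\lim_{n\to\infty}\E\big[(X_1-D_n)\sgn X_1\big]\le8\mu_1 .
\]
This is impossible, because $\mu_1\le1/200$. Thus (E) is false, which is the assertion of Theorem \ref{main}.
\end{proof}

\begin{remark}
Assumption (E) was used only for the problems $(K_n,v_{d,n})$ and for their limit. The proof shows that one of these problems has no solution; it does not say which.
\end{remark}

\end{document}
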